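# Volume obstructions to distributional universality in flow-based generative models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when point interpolation by a controlled ordinary differential equation implies the ability to generate arbitrary distributions. Consider a reversible family of vector fields on $\mathbb R^d$, $d\ge2$, which is either smooth, or Lipschitz and translation invariant. If it interpolates two points, we prove that it is universal in total variation if and only if there is no smooth volume that all its flows multiply by constants. If it interpolates any number of points, it is universal for weak convergence if and only if it preserves no smooth volume. For general Lipschitz families the total variation criterion holds with one further condition, which is also necessary.

As a consequence, the Sobolev approximation hypothesis in the total variation theorem of Álvarez-López, Cheng, Zhang and Li can be replaced by the necessary condition that one field have nonconstant divergence. We also show that every affine-invariant Lipschitz family with a non-affine field is universal in total variation, and in Wasserstein distance without compact support or absolute continuity of the base measure.

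**Keywords:** flow-based generative models, neural ODEs, interpolation, total variation, primitive Lie algebras.

## 1 Introduction

A flow-based generative model draws a point from a simple law $\mu_{\rm B}$ on $\mathbb R^d$ and moves it along
$$\dot x(t)=f_t(x(t)),\qquad f_t\in\mathcal F .$$
The family $\mathcal F$ encodes the architecture, and training selects the control $t\mapsto f_t$. If $\Phi$ is the resulting flow map, the output has law $\Phi_\#\mu_{\rm B}$.

Two control problems arise. Sending finitely many points to prescribed positions is a finite-dimensional problem, which can be tested with Lie brackets. Steering $\mu_{\rm B}$ close to a prescribed law is infinite-dimensional, and it is the problem that matters for generation.

Álvarez-López, Cheng, Zhang and Li [1] observed that solving the first problem does not solve the second: divergence-free ReLU fields interpolate all finite data but cannot concentrate mass. Their positive results accordingly assume more. For total variation (TV), [1, Thm. 4.7] requires reversibility, $W^{1,1}$ approximation of all monotone Sobolev maps of each coordinate, and $L^1$ approximation of all monotone piecewise affine shears. These conditions are only sufficient, and they depend on a choice of coordinates. We ask:

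*Is the behavior of volume the only thing that can prevent an interpolating system from being universal?*

*Related work. Transport by flows.* Moser [2] connects smooth positive densities by unconstrained flows. Khesin and Lee [3] and Agrachev and Caponigro [4] restrict the directions of motion, but allow the fields to be multiplied by arbitrary functions. No such multiplication is available here.

*Ensemble controllability.* Interpolation by finitely many fields is studied in [5, 6]. For continuous ensembles, [5] assumes an approximation property of the Lie algebra. Cheng, Li, Lin and Shen [7] show that interpolation and map approximation are independent in general, and relate them under affine invariance. Agrachev and Kazandjian [8] treat a divergence-free field with constant controls on a torus. Cai and Tai [9] prove that the affine fields and one globally Lipschitz field $\pm\psi$ approximate orientation-preserving diffeomorphisms locally uniformly if and only if $\operatorname{div}\psi$ is nonconstant. This is the closest necessary and sufficient criterion we know. It uses full affine control and does not control densities.

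*Generative modeling.* For ReLU fields, universality is known in TV [10], in relative entropy under tail conditions [11], and jointly for maps and densities [12]. The general criteria of [13] and [1] obtain TV convergence from Sobolev approximation of maps.

*Our contributions.* We answer the question affirmatively for reversible families that are smooth, or Lipschitz with free biases. Among reversible Lipschitz families that interpolate two points, we characterize TV universality completely. The theorem contains [1, Thm. 4.7 and Cor. 4.9]. It also covers systems that cannot approximate general diffeomorphisms, such as holomorphic ones.

Several ingredients come from earlier work. We use Cartan's classification of primitive Lie algebras [14, 15, 16]. Shrinking pieces of mass before steering them is the strategy of [17, 7]. Rescaling at an attracting fixed point is familiar from the study of pseudogroups [18]. Mollification by translates is used for uniform approximation in [9]; we randomize it, as in fluid limits [19], to control Jacobians. Our alternating tensors were suggested by Razmyslov's recovery of functions from vector fields [20], and our polynomial cutoffs are in the spirit of Andersén–Lempert theory [21]. The central step is Proposition A.12, which localizes vector fields outside a set of measure zero.

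*Notation.* Smooth means $C^\infty$. We write $\mathcal P$, $\mathcal P_{\rm ac}$ and $\mathcal P_p$ for the probability measures on $\mathbb R^d$, the absolutely continuous ones, and those with finite $p$-th moment. The uniform law on $A$ is $\mathcal U(A)$. We set $|\mu-\nu|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$ and $\operatorname{ad}(u)v=[u,v]=Dv\,u-Du\,v$. A function vanishes to order $M$ at a point if its derivatives of order less than $M$ vanish there.

## 2 Setup and main results

Throughout, $d\ge2$. A *control family* is a set $\mathcal F$ of vector fields on $\mathbb R^d$, each of which is globally Lipschitz, or else smooth and complete. We call $\mathcal F$ *Lipschitz* if all its fields are globally Lipschitz, which is the setting of [1].

Let $\mathcal A_{\mathcal F}$ be the set of finite compositions of flows $\Phi^f_t$ with $f\in\mathcal F$ and $t>0$. Put $\mathcal A_{\mathcal F}(\mu)=\{\Phi_\#\mu:\Phi\in\mathcal A_{\mathcal F}\}$.

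**Definition 2.1 (Interpolation).** The family is *reversible* if $\mathcal A_{\mathcal F}$ is closed under inversion. It *interpolates $N$ points* if any $N$-tuple of distinct points is sent to any other by some $\Phi\in\mathcal A_{\mathcal F}$. It has the *universal interpolation property* (UIP) if this holds for every $N$.

**Definition 2.2 (Universal approximation properties).** The family has:

- the *weak UAP* if $\mathcal A_{\mathcal F}(\mu_{\rm B})$ is weakly dense in $\mathcal P$ for every $\mu_{\rm B}\in\mathcal P_{\rm ac}$;
- the *TV-UAP* if $\mathcal A_{\mathcal F}(\mu_{\rm B})$ is TV-dense in $\mathcal P_{\rm ac}$ for every $\mu_{\rm B}\in\mathcal P_{\rm ac}$.

A Lipschitz family has the *$W_p$-UAP* if, for every $\mu_{\rm B}\in\mathcal P_p$, the $W_p$-closure of $\mathcal A_{\mathcal F}(\mu_{\rm B})$ is the same as for the family of all Lipschitz fields.

Our TV-UAP is called the TV-UAP on $\mathcal P_{\rm ac}$ in [1]. For atomless $\mu_{\rm B}$, the $W_p$-UAP gives density in all of $\mathcal P_p$ [1, Prop. 3.1].

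**Definition 2.3 (Volumes).** A *volume* is a measure with a smooth positive density $m$. The family *rescales* $m$ if, for every $f\in\mathcal F$, the function
$$\operatorname{div}_mf=\operatorname{div}f+f\cdot\nabla\log m$$
is almost everywhere constant. It *preserves* $m$ if all these constants vanish.

By Liouville's formula, every attainable map then satisfies $\Phi_\#m=c_\Phi m$ for a constant $c_\Phi$, with $c_\Phi=1$ in the second case.

**Remark 2.4 (A test at equilibria).** At a zero of a smooth field $f$, the value of $\operatorname{div}_mf$ does not depend on $m$. Hence no volume is preserved if some smooth $f\in\mathcal F$ has a zero with nonzero divergence. No volume is rescaled if some smooth $f\in\mathcal F$ has two zeros with different divergences.

For a reversible family, and finite absolutely continuous measures of equal mass, set
$$\operatorname{dist}_{\mathcal F}(\mu,\nu)=\inf_{\Phi\in\mathcal A_{\mathcal F}}|\Phi_\#\mu-\nu|_{\rm TV}.$$
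This is a pseudometric, because $\mathcal A_{\mathcal F}$ is a group of TV isometries. We write $\mu\sim\nu$ when it vanishes.

**Definition 2.5 (Regularity).** A locally bi-Lipschitz homeomorphism $\Psi$ is *emulated* if $\Psi_\#\mu\sim\mu$ for all $\mu\in\mathcal P_{\rm ac}$. A reversible family is *regular* if the flows of $f(\cdot-b)$ are emulated for every nonsmooth $f\in\mathcal F$ and every $b\in\mathbb R^d$.

Emulated maps form a group containing $\mathcal A_{\mathcal F}$. Regularity therefore holds in each of the following cases:

1. All fields are smooth.
2. The family contains the translates of its nonsmooth fields. This covers $W\sigma(Ax+b)$ with a free bias $b$, under any constraints on $W$ and $A$.
3. Translations are emulated, for example because $\mathcal F$ contains the constant fields.

**Weak convergence and Wasserstein distance.** Section 3 characterizes the weak UAP (Theorem 3.1). It also establishes the full $W_p$-UAP for affine-invariant families (Proposition 3.3).

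**Total variation.** Section 4 contains the main result, Theorem 4.1, and its consequences for Lipschitz families. For a reversible regular family with the UIP, the two theorems give the following trichotomy.

| Behavior of volumes | Weak UAP | TV-UAP |
|---|---|---|
| Some volume is preserved | no | no |
| Some volume is rescaled, none is preserved | yes | no |
| No volume is rescaled | yes | yes |

Section 5 discusses the hypotheses. The proofs are in Appendices A–C.

## 3 Weak convergence and Wasserstein distance

### 3.1 Weak approximation

A preserved volume bounds the density of every law generated from a bounded initial density. For regular interpolating families, nothing else limits weak approximation.

**Theorem 3.1.** *Let $\mathcal F$ be reversible and regular, with the UIP. Then $\mathcal F$ has the weak UAP if and only if it preserves no volume.*

In [1, Prop. 3.12], the UIP is supplemented by uniform approximation of all diagonal monotone maps. For weak convergence and reversible regular families, one equilibrium of a smooth field with nonzero divergence is enough.

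**Example 3.2.** The fields $w(a\cdot x+b)_+$ with $w\cdot a=0$ have the UIP [1, Prop. 3.4] and preserve Lebesgue measure. After adding the two fields $x\mapsto\pm x$, the family has the weak UAP by Remark 2.4. It still rescales Lebesgue measure, so it belongs to the middle row of the table.

### 3.2 Affine-invariant families

A family is *affine invariant* if it contains $x\mapsto Wf(Ax+b)$ whenever it contains $f$, for all $W,A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$. In this case moments can be controlled too.

**Proposition 3.3.** *Let $1\le p<\infty$. An affine-invariant Lipschitz family has the $W_p$-UAP if and only if it contains a non-affine field.*

This removes both compact support and absolute continuity from [1, Cor. 3.14].

## 4 Total variation distance

If a volume is rescaled, a density that is constant on a set and zero elsewhere, relative to that volume, keeps this form. Weak convergence can overlook this restriction, but total variation detects it.

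### 4.1 The characterization

**Theorem 4.1.** *Let $\mathcal F$ be a reversible control family that interpolates two points. The following are equivalent:*

*(i) $\mathcal F$ has the TV-UAP;*

*(ii) $\mathcal F$ is regular and rescales no volume.*

*In particular, if $\mathcal F$ is smooth or translation invariant, it has the TV-UAP if and only if it rescales no volume.*

Apart from regularity, nothing is assumed about approximation of maps, coordinate structure or symmetry. The family may be finite. The proof of sufficiency has four steps.

**(S1) Smoothing.** Random switching among translates emulates the flows of mollified fields. This reduces the problem to smooth families.

**(S2) Local models.** Two-point interpolation makes the Lie algebra primitive. If no volume is rescaled, then in a small chart the system approximates either all polynomial fields or all polynomial contact fields, over $\mathbb R$ or $\mathbb C$.

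**(S3) Localization.** These approximations say nothing about points outside the chart, where mass could escape to infinity. We construct limits of admissible fields that act on a small polytope and vanish at almost every other point of a given compact set.

**(S4) Transport.** We shrink small pieces of mass separately and bring them into one chart. There we match the two densities by tiles of equal mass.

### 4.2 Lipschitz families

**Corollary 4.2.** *Let $\mathcal F$ be a reversible Lipschitz family. Suppose that for all $i\ne j$, every nondecreasing affine $\beta:\mathbb R\to\mathbb R$, every compact interval $J$ and every $\varepsilon>0$, the set $\mathcal A_{\mathcal F}$ contains a shear*
$$x\mapsto x+\psi(x^{(i)})e_j\qquad\text{with}\quad\|\psi-\beta\|_{L^1(J)}<\varepsilon .$$
*Then $\mathcal F$ has the TV-UAP if and only if $\operatorname{div}f$ is nonconstant for some $f\in\mathcal F$.*

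This contains [1, Thm. 4.7]. Its hypothesis (A0) is reversibility, and we need its shear hypothesis (A2) only for affine profiles. Its Sobolev hypothesis (A1) forces a nonconstant divergence, since otherwise every attainable map acting on one coordinate would be affine. The corollary also shows that the criterion of [9] for globally Lipschitz $\psi$ characterizes TV universality.

**Corollary 4.3.** *An affine-invariant Lipschitz family has the TV-UAP if and only if it contains a non-affine field.*

In [1, Cor. 4.9] the activation is $C^1$ or ReLU. Together with Proposition 3.3 and [7, Thm. 2.6], the corollary shows that the UIP, the $W_p$-UAP and the TV-UAP are equivalent for affine-invariant Lipschitz families.

**Example 4.4.** Take the compactly supported smooth contact fields on $\mathbb R^3$, given by (A.2) below. Their values at two points are arbitrary, so they interpolate two points. A Hamiltonian equal to $2\tau-\xi\zeta$ near the origin gives a field with zeros of divergence $4$ and $0$. The family therefore has the TV-UAP, although it attains no nontrivial shear or coordinatewise map.

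## 5 Discussion

### 5.1 The role of the hypotheses

One-point interpolation is not enough in Theorem 4.1, as the family of all smooth decoupled Lipschitz fields shows [1, Prop. 4.6]. Two-point interpolation is not necessary for the TV-UAP, since universal families can have a common fixed point [1, Prop. 4.2]. In Theorem 3.1, the UIP cannot be reduced to two points, because of the family of all affine fields.

We do not know whether every reversible Lipschitz family that interpolates two points and rescales no volume is automatically regular. Our proofs give no bound on the time or on the number of switches.

### 5.2 Beyond global Lipschitz regularity

For smooth complete fields, weak convergence in Theorem 3.1 cannot be replaced by $W_1$. On $\mathbb C^2$, take all complex affine fields and $\pm z_1z_2\partial_{z_2}$. Remark 2.4 applies at $(0,0)$ and $(1,0)$. So this family has the TV-UAP, and it has the UIP by Corollary A.13.

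Let $B$ be a ball and suppose $(\Phi_j)_\#\mathcal U(B)\to\nu$ in $W_1$. The holomorphic maps $\Phi_j$ are bounded in $L^1(B)$, so a subsequence converges locally uniformly on $B$. Hence $\nu$ has connected support. We leave open whether Theorem 3.1 holds in $W_p$ for all Lipschitz families satisfying its hypotheses.

### 5.3 Other discrepancies

The Hellinger distance and the Jensen–Shannon divergence define the same convergence as TV, so Theorem 4.1 characterizes universality for both. Theorem 3.1 does the same for the Prokhorov and bounded-Lipschitz distances.

## Appendix A Preliminary results

### A.1 Total variation stability and smoothing

**Lemma A.1.** *Let $\mu$ have a continuous compactly supported density $\rho$. Let $\Psi$ be a smooth embedding defined near its support, and let $\rho'$ be the density of $\Psi_\#\mu$. Every locally bi-Lipschitz homeomorphism $\Phi$ satisfies*
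$$|\Phi_\#\mu-\Psi_\#\mu|_{\rm TV}=\int\big(\rho-(\rho'\circ\Phi)\,|\det D\Phi|\big)_+\,\mathrm dx.\tag{A.1}$$
*This tends to zero if $\Phi\to\Psi$ and $\det D\Phi\to\det D\Psi$ in $\mu$-measure.*

*Proof.* Pull both measures back by $\Phi$ and use that their masses agree. The integrand is at most $\rho$ and vanishes for $\Phi=\Psi$. Since $\rho'$ is continuous, dominated convergence applies. ∎

Such measures are TV-dense, so it suffices to test emulation on them.

**Lemma A.2.** *Let $\mathcal F$ be reversible, and let $f$ be a globally Lipschitz field whose translates have emulated flows. If $\varphi$ is a smooth compactly supported probability density, then the flow of $g=f*\varphi$ is emulated.*

*Proof.* Fix $t>0$ and put
$$h=t/j,\qquad v_h=(\Phi_h^f-\mathrm{Id})/h,\qquad \ell_h=h^{-1}\log\det D\Phi^f_h .$$
As $j\to\infty$, the $v_h$ are uniformly Lipschitz and tend to $f$ locally uniformly. Also $\ell_h=\operatorname{div}v_h+O(h)$ in $L^\infty$. Hence $v_h*\varphi\to g$ and $\ell_h*\varphi\to\operatorname{div}g$ locally uniformly. Fix uniformly bounded Borel versions of the $\ell_h$.

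Draw $b_1,\dots,b_j$ independently with density $\varphi$. Let $\Psi_j$ be the composition of the time-$h$ flows of the fields $f(\cdot-b_i)$. Every realization of $\Psi_j$ is emulated. From $x_0=x$, the successive positions are
$$x_i=x_{i-1}+hv_h(x_{i-1}-b_i),$$
and they stay in a compact set independent of $j$ and of the sample. For almost every $x$, the chain rule gives $\log\det D\Psi_j(x)=\Lambda_j$, where $\Lambda_j=h\sum_{i\le j}\ell_h(x_{i-1}-b_i)$.

For fixed $x$, conditioning on the previous draws yields
$$x_k=x+h\sum_{i\le k}(v_h*\varphi)(x_{i-1})+M_k,\qquad \Lambda_j=h\sum_{i\le j}(\ell_h*\varphi)(x_{i-1})+M'_j .$$
Here $M$ and $M'$ are martingales with increments $O(h)$, hence with second moments $O(h)$. By Doob's inequality and the discrete Grönwall lemma, $\max_k|x_k-\Phi^g_{kh}(x)|\to0$ in probability. Therefore
$$\Lambda_j\to\int_0^t\operatorname{div}g(\Phi^g_s(x))\,\mathrm ds=\log\det D\Phi_t^g(x)\quad\text{in probability}.$$
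By (A.1), Fubini's theorem and dominated convergence, $\mathbb E\,|(\Psi_j)_\#\mu-(\Phi^g_t)_\#\mu|_{\rm TV}\to0$. Choosing suitable realizations proves the claim. ∎

We use Sussmann's orbit theorem [22] in the following form. The orbits of the group generated by complete smooth vector fields are connected immersed submanifolds. Their tangent spaces are spanned by the pushforwards of those fields under the group.

**Lemma A.3.** *Let $\mathcal F$ be reversible and regular. Let $\widetilde{\mathcal F}$ consist of $\pm f$ for smooth $f\in\mathcal F$, and of all $\pm f*\varphi$ for nonsmooth $f\in\mathcal F$. Then:*

*(a) every map in $\mathcal A_{\widetilde{\mathcal F}}$ is emulated by $\mathcal F$;*

*(b) if $\mathcal F$ interpolates $N$ points, so does $\widetilde{\mathcal F}$;*

*(c) a volume rescaled (respectively, preserved) by $\widetilde{\mathcal F}$ is rescaled (respectively, preserved) by $\mathcal F$.*

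*Proof.* Part (a) follows from Lemma A.2. For (c), let $\varphi$ tend to a Dirac mass, so that $\operatorname{div}_m(f*\varphi)\to\operatorname{div}_mf$ in $L^1_{\rm loc}$.

For (b), the same limit shows that $(f(x_1),\dots,f(x_N))$ is tangent to every orbit of $\widetilde{\mathcal F}$ in $(\mathbb R^d)^N$. Apply Peano's theorem in the orbit and uniqueness in the ambient space. An integral curve of this field then stays, for an open interval of times, in any orbit it meets. By connectedness it stays in a single orbit. ∎

It therefore suffices to prove the sufficiency parts of Theorems 3.1 and 4.1 for smooth families.

### A.2 Local structure

For the rest of this appendix, $\mathcal F$ is smooth and reversible, and interpolates two points. Put $G=\mathcal A_{\mathcal F}$. Let $\mathfrak g$ be the $C^\infty_{\rm loc}$-closed span of the fields $\Phi_*f$, with $\Phi\in G$ and $f\in\mathcal F$. The flows of the fields $\Phi_*f$ lie in $G$, and $\mathfrak g$ is $G$-invariant. Differentiating this invariance shows that $\mathfrak g$ is a Lie algebra.

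For an open set $O$, let $\mathfrak g(O)$ be the closure of $\mathfrak g|_O$ in $C^\infty_{\rm loc}(O)$. We record two facts.

**(F1)** If $u\in\mathfrak g(O)$, then $\Phi^u_t$ is a $C^\infty_{\rm loc}$ limit, on its domain, of elements of $G$. This follows from continuous dependence and the Lie–Trotter formula. By Lemma A.1, $(\Phi_t^u)_\#\mu\sim\mu$ for every finite absolutely continuous $\mu$ concentrated on that domain.

**(F2)** By the orbit theorem and connectedness of configuration spaces, $\mathcal F$ interpolates $N$ points if and only if the evaluation map $\mathfrak g\to(\mathbb R^d)^N$ is onto at all $N$-tuples of distinct points. In particular, composing $d$ suitable flows gives a smooth family $\sigma_q\in G$, for $q$ near any given $p$, with $\sigma_q(p)=q$.

Let $L$ be the closure, among formal vector fields, of the Taylor series of $\mathfrak g$ at a point $p$. Up to a change of coordinates it does not depend on $p$. Let $L^0\subset L$ consist of the fields vanishing at $p$.

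**Lemma A.4.** *If $\dim L<\infty$, then the UIP fails and $\mathcal F$ rescales a volume.*

*Proof.* For some $k$, the $(k+1)$-jet at $p$ of a field $f\in\mathfrak g$ is a linear function of its $k$-jet. Using $G$ and the maps $\sigma_q$, we get $|j^{k+1}_qf|\le C(q)|j^k_qf|$ with $C$ locally bounded. By Grönwall's lemma along segments, $j_p^kf=0$ implies $f=0$. Thus $\dim\mathfrak g<\infty$, and the UIP fails by (F2).

A finite-dimensional Lie algebra generated by complete fields integrates to an effective action of a connected Lie group [23]. Here that group is $G$. By Tits' theorem [24, Thm. C], a Lie group acting effectively and two-transitively on a noncompact connected manifold has the form $G_p\ltimes T$. The vector group $T$ acts simply transitively, and $G_p$ acts linearly on $T$. The image of the Haar measure of $T$ under $a\mapsto a(p)$ is a rescaled volume. ∎

**Lemma A.5.** *$L^0$ is a maximal subalgebra of $L$.*

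*Proof.* A strictly intermediate subalgebra has the form $\{X\in L:X(p)\in Y\}$ for a subspace $0\ne Y\ne\mathbb R^d$. Every $f\in\mathfrak g$ with $f(p)=0$ then satisfies $Df(p)Y\subset Y$.

By the orbit theorem, the $G$-orbit of $(p,Y)$ in the Grassmann bundle projects onto $\mathbb R^d$ by a local diffeomorphism. The maps $\sigma_q$ trivialize this projection, so it is a connected covering and has one sheet. We obtain a smooth $G$-invariant distribution $\mathcal Y$.

Let $\theta$ be a local one-form annihilating $\mathcal Y$. Its Lie derivatives along $\mathfrak g$ also annihilate $\mathcal Y$. For $f,h\in\mathfrak g$ with $f(p),h(p)\in Y$, it follows that
$$\mathrm d\theta(f,h)=(\mathcal L_f\theta)(h)-(\mathcal L_h\theta)(f)+\theta([f,h])=0\quad\text{at }p .$$
By transitivity, $\mathcal Y$ is involutive everywhere. So $G$ permutes the leaves of a foliation, and cannot send two points of one leaf to different leaves. This contradicts two-point interpolation. ∎

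**Theorem A.6 (Cartan [14]; real case [15, 16]).** *Let $L$ be a closed, transitive, infinite-dimensional Lie algebra of formal vector fields on $\mathbb R^d$ with $L^0$ maximal. There are $\mathbb K\in\{\mathbb R,\mathbb C\}$ and formal coordinates $\mathbb R^d=\mathbb K^n$ in which $L=L'+\mathfrak aE$, for a real subspace $\mathfrak a\subset\mathbb K$. Here $L'$ consists of the fields with coefficients in $\mathbb K[[x]]$ of one of the following types:*

- *(W) all fields;*
- *(S) divergence-free fields, with $n\ge2$;*
- *(H) Hamiltonian fields of $\sum_i\mathrm d\xi_i\wedge\mathrm d\zeta_i$, where $x=(\xi,\zeta)$;*
- *(K) contact fields of $\mathrm d\tau-\xi\cdot\mathrm d\zeta$, where $x=(\xi,\zeta,\tau)$ and $n\ge3$, namely*
$$X_h=(h_\zeta+\xi h_\tau)\cdot\partial_\xi-h_\xi\cdot\partial_\zeta+(h-\xi\cdot h_\xi)\partial_\tau.\tag{A.2}$$

*The field $E$ generates the dilations $\Delta_rx=rx$, except in type K, where $\Delta_r(\xi,\zeta,\tau)=(r\xi,r\zeta,r^2\tau)$. In types W and K we have $E\in L'=L$.*

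Write $V=\mathbb K^n$, and let $n_k$ be the dimension of the $\mathbb K$-span of the $k$-jets of $L$. We need six properties of these models.

**(M1)** Classically, $L'$ is topologically simple over $\mathbb K$ and has trivial centralizer in $L$. Hence $L'=\overline{[L',L']}$, and every nonzero closed real ideal $I\subset L$ contains $\overline{[L',I]}=L'$.

**(M2)** We have $n_k\ge\binom{k+n}{n}$. In types W, S and H the first component of a field is arbitrary. In type K the $k$-jet of $X_h$ determines that of $h$.

**(M3)** The real associative algebra generated by the linear parts of $L'\cap L^0$ contains every $\mathbb K$-linear map $V\to\mathbb Ke_1$. Indeed, $\mathfrak{gl}$, $\mathfrak{sl}$ and $\mathfrak{sp}$ generate full matrix algebras. In type K, use $\mathfrak{sp}$ on $(\xi,\zeta)$ together with the linear part $\tau\partial_{\xi_1}$ of $X_{\tau\zeta_1}$.

**(M4)** For each $N\ge1$, some $v\in L'$ vanishes to order $N$ and has $\partial_1^Nv(0)\ne0$. In the four types, take respectively $x_1^N\partial_1$, $x_1^N\partial_2$, $\xi_1^N\partial_{\zeta_1}$, and $X_h$ with $h=\xi_1^{N+1}$.

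**(M5)** The polynomial fields in $L'$ are exactly the images of polynomial potentials under a fixed differential operator. The potential is the field itself in type W, an $(n-2)$-form in type S, and the Hamiltonian in types H and K.

**(M6)** The polynomial fields in $L$ are invariant under the transitive group of maps $x\mapsto a\star x$. Here $a\star x=a+x$, except in type K, where
$$(\xi,\zeta,\tau)\star(\xi',\zeta',\tau')=(\xi+\xi',\ \zeta+\zeta',\ \tau+\tau'+\xi\cdot\zeta').$$

**Lemma A.7.** *In types S and H, $\mathcal F$ rescales a volume $m$. If $f\in\mathfrak g$ has Taylor series $X+cE$ with $X\in L'$, in any coordinates as in Theorem A.6, then $\operatorname{div}_mf=d\operatorname{Re}c$.*

*Proof.* At each point $q$, such coordinates give a formal volume $m_q$ for which the stated formula holds. Write its density in the standard coordinates of $\mathbb R^d$. The closed formal one-form $\beta_q=\mathrm d\log m_q$ then solves
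$$\mathcal L_f\beta+\mathrm d\operatorname{div}f=0\qquad\text{for all }f\in\mathfrak g.\tag{A.3}$$

This formal solution is unique. Indeed, the difference $\theta$ of two solutions satisfies $\mathcal L_f\theta=0$. The ranges of the matrices $Df(q)$ with $f(q)=0$ span $\mathbb R^d$, so $\theta(q)=0$. By transitivity, the lowest-order term of $\theta$ has zero derivative in every direction. Hence $\theta=0$.

Define $\beta(q)=\beta_q(q)$. By uniqueness,
$$\Phi^*\beta+\mathrm d\log\det D\Phi=\beta\qquad\text{for all }\Phi\in G.$$
Applying this to the maps $\sigma_q$ shows that $\beta$ is smooth. Differentiating it along flows gives (A.3), so $\beta_q$ is the Taylor series of $\beta$ at $q$. Thus $\beta$ is closed, and $\beta=\mathrm d\log m$ for a volume $m$. Equation (A.3) now says that $\operatorname{div}_mf$ is constant, and its value can be computed from $m_q$. ∎

For the rest of this appendix we make the following assumption:

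**(D)** $\dim L=\infty$, and $\mathcal F$ preserves no volume.

By Theorem A.6 and Lemma A.7, $cE\in L$ for some $c$ with $\operatorname{Re}c=1$. In types W and K we take $c=1$.

**Lemma A.8.** *Every point is the center of a smooth chart $U$, identified with a ball in $V$, such that $\mathfrak g(U)$ contains the polynomial fields of $L$. At each point of $U$, these fields and the fields of $\mathfrak g$ have the same spaces of finite jets. In particular, if $\mathbb K=\mathbb C$, the fields of $\mathfrak g$ are holomorphic in $U$.*

*Proof.* Realize the formal coordinates smoothly by Borel's lemma, and choose $e\in\mathfrak g$ with the same $2$-jet as $cE$. Pick $t>0$ with $t\operatorname{Im}c\in2\pi\mathbb Z$. Then $\Phi^e_{-t}=\Delta_r+O(|x|^3)$ with $r=\exp(-t)$.

The eigenvalues of $\Delta_r$ lie in $\{r,r^2\}$, so there are no resonances of degree at least three. Sternberg's linearization theorem for contractions [25] gives a smooth change of coordinates $\mathrm{Id}+O(|x|^3)$ after which $\Phi^e_{-t}=\Delta_r$ on a small ball $U$.

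The algebra $L$ is graded by the dilations. Let $X\in L$ be homogeneous of weight $w$, so that $\Delta_r^*X=r^wX$. Some $f\in\mathfrak g$ equals $X$ plus terms of higher weight. This remains true after the change of coordinates, because each coordinate has weight at most two. By (F1), $(\Delta_r^j)^*f\in\mathfrak g(U)$. By Taylor's theorem, $r^{-jw}(\Delta_r^j)^*f\to X$. Thus $\mathfrak g(U)$ contains all polynomial fields of $L$.

This gives one inclusion between the jet spaces. Their dimensions agree at the center, and they are constant by (M6) and the transitivity of $G$. So the spaces coincide. ∎

From now on, *chart* means a chart of this kind. We fix one and obtain the others by applying elements of $G$. When $\mathbb K=\mathbb C$, derivatives in charts are holomorphic derivatives.

### A.3 Localization outside a null set

We cannot multiply fields by cutoff functions. Instead we construct operators on a tensor power of $\mathfrak g$ that act, to leading order, as multiplication by matrix-valued functions. Their spectral projections will serve as cutoffs.

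Fix a point $p$ with its chart $U$, and put
$$k=4n^2,\qquad N=n_k,\qquad M=\sum_{j=0}^{k-1}(N-n_j).$$
Choose $f_1,\dots,f_N\in\mathfrak g$ whose $k$-jets at $p$ are independent over $\mathbb K$, and set
$$\omega=\sum_{\pi\in S_N}\operatorname{sgn}(\pi)\,f_{\pi(1)}\otimes\dots\otimes f_{\pi(N)}\in\mathfrak g^{\otimes N}.$$
This tensor product is algebraic and is taken over $\mathbb R$. In any chart, $u_1\otimes\dots\otimes u_N$ determines the function $u_1(x_1)\otimes\dots\otimes u_N(x_N)$ of $N$ points. Its values lie in $V^{\otimes N}$, where the tensor product is over $\mathbb K$. By linearity, every $T\in\mathfrak g^{\otimes N}$ determines a function $T(x_1,\dots,x_N)$.

**Lemma A.9.** *In every chart, $\omega$ vanishes to order $M$ at each diagonal point $(q,\dots,q)$. Its Taylor term $F$ of degree $M$ at $(p,\dots,p)$ is nonzero. For every linear hyperplane $\Pi\subset\mathbb C^n$, the polynomial $F$ vanishes to order $N+1$ along $\Pi^N$. In particular, $M>N$.*

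*Proof.* Fix $q$. The vectors $a\in\mathbb K^N$ for which $\sum_ia_if_i$ has zero $j$-jet at $q$ form a subspace of dimension at least $N-n_j$. Choose a basis of determinant one adapted to these nested subspaces. Replacing the $f_i$ by the corresponding combinations does not change the function $\omega$. Their orders of vanishing now add up to at least $M$, which proves the first claim.

At $p$, these dimension bounds are equalities for $j\le k$. The leading terms $b_1,\dots,b_N$ of the new fields are therefore independent homogeneous polynomial maps. Their degrees are at most $k$ and add up to $M$. So $F=b_1\wedge\dots\wedge b_N\ne0$.

Vanishing to order two along $\Pi$ imposes at most $2n\binom{k+n-1}{n-1}$ linear conditions on a polynomial map of degree at most $k$. By (M2),
$$N\ge\binom{k+n}{n}=(4n+1)\binom{k+n-1}{n-1}.$$
Hence the complex span of the $b_i$ has a basis in which more than $N/2$ elements vanish to order two along $\Pi$. Computing $F$ in that basis gives the last claims. ∎

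Let $\operatorname{ad}_i(u)$ act by $\operatorname{ad}(u)$ on the $i$-th tensor factor. Given indices $i_1,\dots,i_M\in\{1,\dots,N\}$ and fields $y_{N+1},\dots,y_M\in\mathfrak g$, define an *elementary operator* on $\mathfrak g^{\otimes N}$ by
$$\Theta(u_1\otimes\dots\otimes u_N)=\operatorname{ad}_{i_1}(u_1)\cdots\operatorname{ad}_{i_N}(u_N)\operatorname{ad}_{i_{N+1}}(y_{N+1})\cdots\operatorname{ad}_{i_M}(y_M)\,\omega .$$

Fix an integer $s\ge0$. In a chart, write $x_i=q+z_i$ with $z_1=0$. Let $\widehat T(q)$ be the Taylor polynomial of $T$ in $z$ of degree $s$.

**Lemma A.10.** *In every chart,*
$$\widehat{\Theta T}=(A+\mathcal N)\widehat T.\tag{A.4}$$
*Here $\mathcal N$ is a differential operator in $q$, with smooth coefficients, that strictly raises the degree in $z$. The matrix $A(q)$ preserves that degree and is smooth in $q$. It depends on the $y_j$ only through their values $y_j(q)$, and multilinearly. On polynomials of degree zero, $A(p)$ is the map*
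$$A_0(v_1\otimes\dots\otimes v_N)=\partial^{i_1}_{v_1}\cdots\partial^{i_N}_{v_N}\,\partial^{i_{N+1}}_{y_{N+1}(p)}\cdots\partial^{i_M}_{y_M(p)}F,\tag{A.5}$$
*where $\partial^i_v$ differentiates in $x_i$ along $v$.*

*Proof.* Each bracket contributes exactly one derivative. By the Leibniz rule,
$$(\Theta T)(x)=\sum_{|\alpha|\le M}c_\alpha(x)\,(\partial^\alpha T)(x_{i_1},\dots,x_{i_N}).$$
Each term of the matrix $c_\alpha$ has some number $b$ of derivatives on the $y_j$, and $M-|\alpha|-b$ derivatives on $\omega$. By Lemma A.9, such a term is $O(|z|^{|\alpha|+b})$.

This formula makes sense for every smooth function $T$, holomorphic if $\mathbb K=\mathbb C$. It preserves vanishing to order $s+1$ along the diagonal, so it induces an operator on $\widehat T$.

Take $T=\phi(x_1)z^\beta$. Then $(\partial^\alpha T)(x_{i_1},\dots,x_{i_N})$ is a sum of terms $(\partial^\gamma\phi)(q+z_{i_1})$ times homogeneous polynomials in $z$ of degree $|\beta|-|\alpha|+|\gamma|$. After multiplication by a term of $c_\alpha$, the degree is at least $|\beta|+|\gamma|+b$. The part of degree $|\beta|$ therefore involves no derivative of $\phi$ or of the $y_j$. This proves (A.4).

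At $z=0$, only the terms with all $M$ derivatives on $\omega$ survive. This gives (A.5). ∎

Products and real multiples of elementary operators also have the form (A.4), and their matrices $A$ multiply.

**Lemma A.11.** *For some real multiple $\Theta$ of a product of elementary operators, $A_0$ has an eigenvalue with real part greater than $2$.*

*Proof.* It suffices to find a product for which $A_0$ is not nilpotent, since a real multiple of it or of its square then works. Suppose there is none. By Levitzki's theorem, a semigroup of nilpotent matrices has a common null vector [26]. So some $\eta\ne0$ in $V^{\otimes N}$ is killed by all the maps (A.5).

View $\eta$ as an $N$-linear form on $V^*$. The vectors $y_j(p)$ and the indices are arbitrary, and $F$ is homogeneous of degree $M$. Hence
$$\eta(\nabla_{x_{i_1}},\dots,\nabla_{x_{i_N}})F=0\qquad\text{for all }i_1,\dots,i_N.\tag{A.6}$$

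Choose a scalar component $F_0$ of $F$ and vectors $a_i\in V$ with $F_0(a_1,\dots,a_N)\ne0$. On complex $n\times n$ matrices, define the nonzero homogeneous polynomial
$$\Psi(Z)=F_0(Za_1,\dots,Za_N).$$
Let $\Xi$ be the matrix of commuting operators $\partial/\partial Z_{ij}$, with columns $\Xi_1,\dots,\Xi_n$. The chain rule and (A.6) give $\eta(\Xi_{j_1},\dots,\Xi_{j_N})\Psi=0$ for all indices.

By Cramer's rule, for any constant covector $\theta$, the vector $(\det\Xi)\theta$ is a combination of the $\Xi_j$ with coefficients polynomial in $\Xi$. Taking covectors with $\eta(\theta_1,\dots,\theta_N)\ne0$, we obtain
$$(\det\Xi)^N\Psi=0 .$$

If $Z$ is singular, all the $Za_i$ lie in one hyperplane. By Lemma A.9, $\Psi$ vanishes to order $N+1$ at every singular matrix. Since the determinant is irreducible, $\Psi=(\det Z)^N\Psi_1$ for a polynomial $\Psi_1$. With a bar denoting conjugation of coefficients,
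$$\overline\Psi(\Xi)\Psi=\overline\Psi_1(\Xi)(\det\Xi)^N\Psi=0 .$$
But for $\Psi=\sum_\alpha\psi_\alpha Z^\alpha$, the left side equals $\sum_\alpha\alpha!\,|\psi_\alpha|^2>0$. This is a contradiction. ∎

By Runge's theorem and symmetrization, there are polynomials $\chi_j$ with real coefficients such that
$$\chi_j\to\mathbf 1_{\{\operatorname{Re}\lambda>0\}}\quad\text{locally uniformly on }\mathbb C\setminus i\mathbb R.\tag{A.7}$$

**Proposition A.12 (Localization).** *Let $B\Subset U$ be an open ball centered at $p$, and let $\mu$ be a finite Borel measure with compact support in $\mathbb R^d$. There is an open set $O\ni p$ of full $\mu$-measure such that every finite jet of an element of $L'$ is the jet at $p$ of a field in*
$$\mathfrak n=\{u\in\mathfrak g(O):u=0\text{ on }O\setminus\overline B\}.$$

*Proof.* The space $\mathfrak n$ is an ideal of $\mathfrak g(O)$, so the closure of its Taylor series at $p$ is an ideal of $L$. By (M1), it suffices to find $O$ and one $u\in\mathfrak n$ with $u(p)\ne0$.

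**Step 1: from tensors to fields.** Take $\Theta$ from Lemma A.11. Choose $\eta\ne0$ in $V^{\otimes N}$, in the spectral subspace of $A_0$ for the eigenvalues with real part greater than $2$. Choose $T\in\mathfrak g^{\otimes N}$ with $T(p,\dots,p)=\eta$, and covectors with $\eta(\theta_1,\dots,\theta_N)\ne0$.

If $h(p)=0$, then $[h,u](p)=-Dh(p)u(p)$. So (M3) gives operators $S_i$, real noncommutative polynomials in such operators $\operatorname{ad}(h)$ with $h\in\mathfrak g$, for which $(S_iu)(p)=\theta_i(u(p))e_1$. Take $v\in\mathfrak g$ with the $N$-jet given by (M4). Define $P:\mathfrak g^{\otimes N}\to\mathfrak g$ by
$$P(u_1\otimes\dots\otimes u_N)=\operatorname{ad}(S_1u_1)\cdots\operatorname{ad}(S_Nu_N)\,v .$$
At $p$, each of these $N$ brackets must differentiate $v$. Therefore, for every tensor $T'$,
$$P(T')(p)=T'(p,\dots,p)(\theta_1,\dots,\theta_N)\;\partial_1^Nv(p).\tag{A.8}$$
Let $s$ be the largest number of brackets in a term of $P$. In every chart, $P(T')$ is then a differential operator applied to $\widehat{T'}$.

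**Step 2: operators with small spectrum away from $p$.** Let $q\in\operatorname{supp}\mu\setminus B$. In one elementary factor of $\Theta$, use (F2) to replace $y_M$ by a field that has the same value at $p$ and vanishes at $q$. By Lemma A.10, $A_0$ is unchanged, and $A(q)=0$ in a chart at $q$.

By compactness, we obtain operators $\Theta_1,\dots,\Theta_J$ and open subsets $U_1,\dots,U_J$ of charts that cover $\operatorname{supp}\mu\setminus B$. Every $\Theta_i$ has the matrix $A_0$ at $p$, and its matrix $A$ has spectral radius less than one on $U_i$. Put $U_0=B$.

For $c\in(1,2)$, let $Z_l(c)\subset U_l$ be the relatively closed set where the matrix $A$ of some $\Theta_i$ has an eigenvalue with real part $c$. Each point belongs to $Z_l(c)$ for only finitely many $c$. By Fubini's theorem, we can fix $c$ so that all the $Z_l(c)$ are null for $\mu+\delta_p$. Set
$$O=\bigcup_{l=0}^J\big(U_l\setminus Z_l(c)\big).$$

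**Step 3: spectral cutoffs.** Let $A+\mathcal N$ represent one of the $\Theta_i$, near a point of $U_l\setminus Z_l(c)$. Enclose the spectrum of $A$ there by fixed contours $\Gamma_\pm$ in the half-planes $\pm(\operatorname{Re}\lambda-c)>0$.

Since $\mathcal N$ raises the degree, for $\lambda$ outside the spectrum the operator $\lambda-A-\mathcal N$ has the inverse
$$R(\lambda)=\sum_{a=0}^s\big((\lambda-A)^{-1}\mathcal N\big)^a(\lambda-A)^{-1}.$$
This is a differential operator of bounded order. Its coefficients are holomorphic in $\lambda$, and $\lambda R(\lambda)\to\mathrm{Id}$ as $\lambda\to\infty$. Cauchy's formula and (A.7) give
$$\chi_j(A+\mathcal N-c)=\frac1{2\pi i}\int_{\Gamma_+\cup\Gamma_-}\chi_j(\lambda-c)R(\lambda)\,\mathrm d\lambda\ \longrightarrow\ \frac1{2\pi i}\int_{\Gamma_+}R(\lambda)\,\mathrm d\lambda,$$
with coefficients converging in $C^\infty_{\rm loc}$. For $\Theta_i$ on $U_i$, the limit is zero, because no eigenvalue lies to the right of $c$.

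**Step 4: conclusion.** Put
$$T_j=\chi_j(\Theta_1-c)\cdots\chi_j(\Theta_J-c)\,T\in\mathfrak g^{\otimes N}.$$
By Step 3, the fields $P(T_j)\in\mathfrak g$ converge in $C^\infty_{\rm loc}(O)$. The limit $u$ vanishes on $U_l\setminus Z_l(c)$ for every $l\ge1$, so $u\in\mathfrak n$. Finally, $T_j(p,\dots,p)=\chi_j(A_0-c)^J\eta\to\eta$. Hence $u(p)\ne0$ by (A.8). ∎

A *polytope* in a chart is a bounded open set $Q=\bigcap_i\{\operatorname{Re}\ell_i>0\}$, defined by finitely many nonconstant $\mathbb K$-affine functions $\ell_i$. Let $Y_Q$ be the union of the hyperplanes $\{\operatorname{Re}\ell_i=0\}$. Multiply a potential from (M5) by $\prod_i\chi_j(\ell_i)$ and apply Lemma A.8. This gives
$$\mathbf 1_QX\in\mathfrak g(U\setminus Y_Q)\qquad\text{for every polynomial }X\in L'.\tag{A.9}$$

**Corollary A.13.** *Under (D), the following hold.*

*(a) $\mathcal F$ has the UIP.*

*(b) Let $\Omega\subset\mathbb R^d$ be compact and $X\in L'$. There is a smooth field $w$ near $p$, with the same $1$-jet as $X$, that has the following property. For every polytope $Q$ in a sufficiently small neighborhood of $p$, we have $\mathbf 1_Qw\in\mathfrak g(O_Q)$, where $O_Q$ is open and contains $Q$ and almost every point of $\Omega$.*

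*Proof.* For (a), take distinct points $p,q_2,\dots,q_l$. Apply Proposition A.12 with $\mu=\sum_i\delta_{q_i}$ and a ball whose closure misses the $q_i$. We obtain limits of $\mathfrak g$ that take any value at $p$ and vanish at the $q_i$. Permuting the points shows that the evaluation map has dense range, so it is onto. Now use (F2).

For (b), apply the proposition to Lebesgue measure on $\Omega$. By (M1), $X$ has the same $1$-jet as a finite sum $w=\sum_i[u_i,X_i]$, with $u_i\in\mathfrak n$ and polynomial $X_i\in L'$.

Let $Q\subset O\cap B$. By (A.9), there are $g_{i,j}\in\mathfrak g$ tending to $\mathbf 1_QX_i$ on $U\setminus Y_Q$. The fields $\sum_i[u_i,g_{i,j}]$ vanish on $O\setminus\overline B$, however the $g_{i,j}$ behave there. So they converge to $\mathbf 1_Qw$ on $O_Q=O\setminus(\overline B\cap Y_Q)$. ∎

## Appendix B Proofs of Section 3

**Lemma B.1.** *Let $\mathcal F$ be smooth and reversible, interpolate two points, and satisfy (D). Let $\mu\in\mathcal P_{\rm ac}$ and $\varepsilon>0$. There are disjoint compact sets $C_1,\dots,C_J$, with union $C$, such that $\mu(C_i)<\varepsilon$ and $\mu(C)>1-\varepsilon$. Moreover, for all $y_1,\dots,y_J\in\mathbb R^d$, the measure $\sum_i\mu(C_i)\delta_{y_i}$ lies in the weak closure of $\mathcal A_{\mathcal F}(\mu|_C)$.*

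*Proof.* Choose a closed ball $\Omega$ with $\mu(\Omega)>1-\varepsilon$. In types W and K, put $e=0$. In types S and H, choose $e\in\mathfrak g$ with $\operatorname{div}_me=-d$, where $m$ is the volume of Lemma A.7.

At each interior point $p$ of $\Omega$, Corollary A.13(b) gives a field $w_p$ such that $e+w_p$ has the $1$-jet of $-cE$, with $\operatorname{Re}c=1$. In the chart at $p$, this field satisfies $\langle x,(e+w_p)(x)\rangle\le-|x|^2/2$ near the origin. Its flow maps small coordinate balls into themselves and contracts them uniformly to $p$.

For each $p$, these balls have bounded eccentricity as they shrink. Vitali's covering theorem, which allows the bound to depend on $p$ [27, Ch. IV, §3], gives finitely many disjoint closed balls of this kind inside $\Omega$. We take them small enough for Corollary A.13(b), each of mass less than $\varepsilon$, and of total mass greater than $1-\varepsilon$.

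Write $p_i$ for their centers and $w_i=w_{p_i}$. Choose slightly smaller concentric closed balls $C_i$, still of total mass greater than $1-\varepsilon$. Choose polytopes $Q_i\supset C_i$ inside the original balls.

Fix $t>0$. By the Lie–Trotter formula, for large $j$ all broken trajectories of
$$\Psi_{i,j}=\big(\Phi^{w_i}_{t/j}\circ\Phi^e_{t/j}\big)^j$$
that start in $C_i$ stay in $Q_i$. Apply (F1) to $e$, then to each $\mathbf 1_{Q_i}w_i$ in turn, and repeat this $j$ times. Each localized step moves one piece and fixes the others almost everywhere. Hence
$$\mu|_C\sim\sum_i(\Psi_{i,j})_\#(\mu|_{C_i}).$$

Letting $j\to\infty$ and then $t\to\infty$ places $\sum_i\mu(C_i)\delta_{p_i}$ in the weak closure. This closure is $G$-invariant. By Corollary A.13(a), the $p_i$ can be replaced by any distinct points, and then by arbitrary points on taking limits. ∎

**Proof of Theorem 3.1.** Suppose $m$ is preserved, and let $\mu_{\rm B}$ be its normalized restriction to a ball $B$. Every attainable law, and every weak limit of such laws, is at most $m/m(B)$. So no Dirac mass can be approximated.

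Conversely, suppose no volume is preserved. By Lemma A.3 we may assume $\mathcal F$ is smooth. By Lemma A.4, (D) holds. Let $\nu\in\mathcal P$ have $l$ support points. In Lemma B.1, choose the $y_i$ among these points so that
$$\Big|\sum_i\mu_{\rm B}(C_i)\delta_{y_i}-\nu\Big|_{\rm TV}\le2l\varepsilon .$$
The omitted mass is less than $\varepsilon$. Letting $\varepsilon\to0$ shows that $\nu$ lies in the weak closure of $\mathcal A_{\mathcal F}(\mu_{\rm B})$. Finitely supported measures are weakly dense in $\mathcal P$. ∎

**Proof of Proposition 3.3.** Affine fields send Gaussian laws to Gaussian laws, and limits of these are possibly degenerate Gaussians. So a non-affine field is necessary.

Suppose $\mathcal F$ contains one. Restricting it to a suitable line and projecting gives a non-affine Lipschitz function $\sigma$ such that $w\,\sigma(a\cdot x+b)\in\mathcal F$ for all $w,a,b$. For some $h$, the bounded function $\sigma_h=\sigma(\cdot+h)-\sigma$ is nonconstant.

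By [28, Thm. 5], no nonzero finite signed measure annihilates all the functions $\sigma_h(a\cdot x+b)$. Apply the Hahn–Banach theorem in the space $(1+|x|)\,C_0(\mathbb R^d)$. For every compactly supported continuous field $v$ and every $\varepsilon>0$, we obtain a finite sum $g$ of fields of $\mathcal F$ with
$$|g(x)-v(x)|\le\varepsilon(1+|x|)\qquad\text{for all }x.\tag{B.1}$$

Let $\mathcal W$ be the $W_p$-closure of $\mathcal A_{\mathcal F}(\mu_{\rm B})$. It is invariant under $\mathcal A_{\mathcal F}$, since these maps are Lipschitz. Suppose maps $\Psi_j$ preserve $\mathcal W$, converge pointwise, and satisfy $|\Psi_j(x)|\le C(1+|x|)$. Then their limit preserves $\mathcal W$, by dominated convergence in $L^p$.

We apply this observation three times. In each case Grönwall's inequality supplies the growth bound.

1. Lie–Trotter products show that flows of finite sums of fields of $\mathcal F$ preserve $\mathcal W$.
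2. By (B.1), so do flows of compactly supported Lipschitz fields.
3. By cutting off at large radii, so do flows of all Lipschitz fields.

This is the $W_p$-UAP. ∎

## Appendix C Proofs of Section 4

**Lemma C.1.** *In the setting of Lemma A.8, suppose $L$ has type W or K. Then $\mu\sim\nu$ for all $\mu,\nu\in\mathcal P_{\rm ac}$ concentrated on a chart $U$.*

*Proof.* Let $\Sigma$ be the Lie group of affine maps $x\mapsto a\star\Delta_rx$, with $a\in V$ and $r>0$. Its Lie algebra consists of polynomial fields in $L'$. Put $I=[0,1)^d$.

Let $\mathcal C_J\subset\Sigma^J$ be the open set of tuples for which the tiles $S_i(\overline I)$ are disjoint and contained in $U$. To each tuple associate
$$\mu_S=\frac1J\sum_{i=1}^J\mathcal U(S_i(I)).$$

*The measures $\mu_S$, $S\in\mathcal C_J$, are all equivalent.* A small change in one $S_i$ is produced by the time-one flow of a small element $X$ of the Lie algebra of $\Sigma$. Choose a polytope $Q\subset U$ that contains this tile and whose closure misses the others. By (A.9) and (F1), the field $\mathbf 1_QX$ performs the change within one equivalence class. Thus the class of $\mu_S$ is locally constant.

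Moreover, $\mathcal C_J$ is connected. Since $\Delta_r\overline I\subset\overline I$ for $r\le1$, the tiles can be shrunk towards their base points $a_i$. Any two configurations of base points are joined by a path of configurations of distinct points in $U$, because $d\ge2$. Sufficiently small tiles can follow that path.

*For every large $J$, some $\mu_S$ is close to $\mu$ in TV.* By approximation, assume that $\mu$ has density $\sum_lc_l\mathbf 1_{R_l}$, with $c_l>0$ and finitely many disjoint open boxes $R_l\Subset U$.

The sets $\Delta_r(a\star I)$, with $a\in\mathbb Z^d$, partition $V$. Those that meet $U$ have diameter $O(r)$. For each $l$, choose $r$ so that they have volume $1/(Jc_l)$, and keep those whose closure lies in $R_l$. As $J\to\infty$, this selects $J-o(J)$ tiles in total, and never more than $J$.

Giving each selected tile mass $1/J$ reproduces the density of $\mu$ on it. Shrink the tiles slightly so that their closures are disjoint, and add the missing $o(J)$ tiles as small disjoint ones. The resulting $\mu_S$ is as close to $\mu$ as desired.

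Using the same $J$ for $\mu$ and $\nu$ proves the lemma. ∎

**Proof of Theorem 4.1.** *(i) implies (ii).* Under the TV-UAP, every locally bi-Lipschitz homeomorphism is emulated. So $\mathcal F$ is regular.

Suppose $\mathcal F$ rescales $m$. Choose disjoint Borel sets with $m(B_1)=m(B_2)=v\in(0,\infty)$, and put
$$\mu_{\rm B}=\frac{\mathbf 1_{B_1}}{v}\,m,\qquad \mu_\star=\frac{\mathbf 1_{B_1}+2\cdot\mathbf 1_{B_2}}{3v}\,m .$$
Relative to $m$, the density of any attainable law takes only the values $0$ and $c$, for some $c>0$. One of $1/(3v)$ and $2/(3v)$ is at distance at least $1/(6v)$ from both. Hence $\operatorname{dist}_{\mathcal F}(\mu_{\rm B},\mu_\star)\ge1/12$, contradicting (i).

*(ii) implies (i).* By Lemma A.3, assume $\mathcal F$ is smooth. Lemmas A.4 and A.7 show that (D) holds and that $L$ has type W or K. Fix a chart $U$, measures $\mu_{\rm B},\mu_\star\in\mathcal P_{\rm ac}$, and $\varepsilon>0$.

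Apply Lemma B.1 with every $y_i$ at the center of $U$. By the portmanteau theorem, some $\Phi\in G$ satisfies $\Phi_\#\mu_{\rm B}(U)>1-\varepsilon$. The normalized restriction $\mu$ of $\Phi_\#\mu_{\rm B}$ to $U$ then satisfies $\operatorname{dist}_{\mathcal F}(\mu_{\rm B},\mu)<\varepsilon$. Obtain $\nu$ from $\mu_\star$ in the same way.

By Lemma C.1, $\mu\sim\nu$. Therefore $\operatorname{dist}_{\mathcal F}(\mu_{\rm B},\mu_\star)<2\varepsilon$. ∎

**Proof of Corollary 4.2.** Shears have Jacobian one. By the hypothesis and Lemma A.1, the flows of $e_j$ and $x^{(i)}e_j$, $i\ne j$, are emulated. Add these fields and their negatives to $\mathcal F$, and call the result $\mathcal F'$. Then $\mathcal F$ has the TV-UAP if and only if $\mathcal F'$ does.

The group $\mathcal A_{\mathcal F'}$ contains $\mathrm{SL}_d(\mathbb R)\ltimes\mathbb R^d$. So $\mathcal F'$ is regular and interpolates two points. If it rescales $m$, then both $\partial_j\log m$ and $x^{(i)}\partial_j\log m$ are constant, which forces $m$ to be constant. Thus $\mathcal F'$ rescales a volume exactly when every $f\in\mathcal F$ has constant divergence. Apply Theorem 4.1. ∎

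**Proof of Corollary 4.3.** Necessity follows from the Gaussian argument in the proof of Proposition 3.3. For sufficiency, take $\sigma$ as in that proof. The family is reversible because $\mathcal F=-\mathcal F$.

For $i\ne j$, the time-one flows of the fields $c\,\sigma(ax^{(i)}+b)e_j$ are shears, and composing them adds their profiles. By the one-dimensional case of (B.1), these sums approximate every affine function on compact intervals. Finally, $\sigma(x^{(1)})e_1$ has nonconstant divergence. Corollary 4.2 applies. ∎
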